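# The Limits of Linear Shrinkage under Information Matrix Priors in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta and Ibrahim (2009) proposed the Information Matrix (IM) and Information Matrix Ridge (IMR) priors as extensions of Zellner's g-prior. They showed that, in the Gaussian linear model, the bias of the posterior mean is no larger in norm than the coefficient vector. We determine how far this extends to generalized linear models with known dispersion and an analytic link defined on the whole line, in the limit where a fixed design is replicated. For binomial or Poisson responses and any fixed hyperparameters, the IM and IMR priors violate the bound by an arbitrarily large factor. Under an integrability condition, averaging the information matrix restores the bound, also when $p>n$. The averaged prior without a ridge is unique to exponential order among invariant, factorizing prior rules that obey the bound and have a given shrinkage factor in $(0,1)$. In non-Gaussian canonical models of full row rank, no prior reproduces the Gaussian ridge formula unless the rows of the design are orthogonal. For logistic and Poisson regression of fixed dimension, under boundedness conditions, the averaged prior asymptotically yields the deviance-based Bayes factor, even at fixed alternatives. In a Poisson example we find the sharp threshold for consistency of the IM Bayes factor.

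**Keywords:** Bayes factor; Fisher information; g-prior; Rényi divergence; Shrinkage

## 1 Introduction

In regression problems with many coefficients, a prior is usually generated from the design matrix by a rule with one or two tuning constants. It is natural to ask that the rule

(i) not depend on the linear coordinates chosen for the covariates;

(ii) give independent priors to unrelated experiments; and

(iii) produce a bias that is at most a constant multiple of the size of the true coefficient vector.

In the Gaussian linear model with known variance, the g-prior (Zellner (1986)) has all three properties, since it multiplies the least squares estimate by $g/(1+g)$. The IM prior of Gupta and Ibrahim (2009) has (i) and (ii) in any generalized linear model (GLM). Their Theorem 6 gives (iii), with constant 1, for its ridge version in the Gaussian linear model. We ask whether that theorem, and the linear shrinkage behind it, can be carried over to other GLMs, by their prior or by any other.

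Existing results on linear shrinkage in GLMs are approximate. Copas (1983) and Held, Sabanés Bové, and Gravestock (2015) obtain the factor $g/(1+g)$ after replacing the information matrix by its value under the null model, as in the prior of Sabanés Bové and Held (2011). The related test-based Bayes factor of Johnson (2008) is derived under local alternatives. Wang and George (2007) and Li and Clyde (2018) use priors that depend on the responses, together with Laplace approximations. The conjugate priors of Diaconis and Ylvisaker (1979) and Chen and Ibrahim (2003) are linear on the scale of the mean, rather than that of the coefficients.

Section 2 shows that (iii) fails for the IM and IMR priors. Section 3 constructs a prior that does not depend on the responses and satisfies (i)–(iii), proves that it is essentially forced, and gives a lower bound for ridge shrinkage that applies to all priors. Section 4 treats Bayes factors. Proofs are in the Appendix.

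## 2 Bias of IM and IMR Priors in Generalized Linear Models

### 2.1 Setting

The responses come from a nondegenerate exponential family with densities proportional to $\exp\{y\theta-b(\theta)\}$ and an open natural parameter space $\Theta$. Throughout, the link $\theta(\cdot)$ is a real-analytic map of $\mathbb R$ onto $\Theta$ with $\theta'>0$. This covers logit, probit and complementary log-log regression, and the Poisson and gamma models with log link. The link is canonical if $\theta(v)=v$. Put
$$\mu(v)=b'(\theta(v)),\qquad \omega(v)=\theta'(v)\mu'(v).$$

The $n\times p$ design $X$ has rows $x_i^\top$. Each row is observed $m$ times, and $y_i$ is the mean of its responses. We write $\beta$ for the true coefficient vector and $u$ for the argument of priors and posteriors. The log-likelihood is $m\ell_y(u)$ and the Fisher information is $mI(u)$, where
$$\ell_y(u)=\sum_i\{y_i\theta(x_i^\top u)-b(\theta(x_i^\top u))\},\qquad I(u)=\sum_i\omega(x_i^\top u)x_ix_i^\top .$$
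The IMR prior with center $0$, dispersion $c>0$ and ridge $\lambda\ge0$ is
$$\pi_{IMR}(u)\propto|I(u)+\lambda I_p|^{1/2}\exp\Big\{-\frac m{2c}u^\top(I(u)+\lambda I_p)u\Big\}.\tag{2.1}$$
The IM prior is the case $\lambda=0$, for which $X$ must have rank $p$. Statements about (2.1) presuppose a proper posterior. The ridge is scaled by the precision $m$, as in the Gaussian formulas of Gupta and Ibrahim. Set
$$\kappa=1+1/c,\qquad \rho=1/\kappa=c/(1+c).$$

In the Gaussian linear model with unit variance, the expected posterior mean is $A_\lambda\beta$ for every $m$, where
$$A_\lambda=(\kappa X^\top X+\lambda c^{-1}I_p)^{-1}X^\top X.\tag{2.2}$$
The Euclidean form of their Theorem 6 is $\|A_\lambda\beta-\beta\|\le\|\beta\|$.

For a general GLM, let $U_m$ be a draw from the posterior, and let $P_\beta$ be the joint law of the data and the draw. We say that the *bias bound holds with constant $C$* at $(X,\beta)$ if, for every $\epsilon>0$,
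$$P_\beta\big(\|U_m-\beta\|>C\|\beta\|+\epsilon\big)\to0\qquad(m\to\infty).\tag{2.3}$$
In the Gaussian linear model $U_m\to A_\lambda\beta$, so (2.3) with $C=1$ is exactly their bound. Limits of random quantities are in probability.

### 2.2 Failure of the bias bound

**Theorem 1.** *Suppose the GLM is not a Gaussian linear model. For every $c>0$, with at most one exception, every $\lambda\ge0$ and every $C<\infty$, there are a nonsingular $3\times3$ design and a vector $\beta\ne0$ such that, under (2.1),*
$$P_\beta\big(\|U_m-\beta\|\le C\|\beta\|\big)\to0 .$$
*There is no exceptional $c$ if the link is canonical, or if the response is binomial or Poisson.*

The reason is that the prior moves a zero coefficient away from zero. A change in the units of that covariate then makes the error as large as desired.

**Example 1.** Take the Poisson log-linear model with rows $(1,z,z^2)$ for $z=-1,0,1$, and let $\beta=(-1,1,0)^\top$. Under the IM prior with any fixed $c\ge1$, the range suggested by Gupta and Ibrahim, the quadratic coefficient converges to a negative number. For $c=1$, the limit of $U_m$ is approximately $(-0.517,\,1,\,-0.483)^\top$.

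## 3 Averaged IM Priors

### 3.1 Construction

The IM weight $\omega(v)$ is the value of $\theta'(s)\mu'(t)$ at the point $(s,t)=(v,v)$. We replace it by the average $\bar\omega(v)$ of this function over the triangle with vertices $(0,0)$, $(v,v)$ and $(v,\kappa v)$. Equivalently,
$$\psi(v):=\frac{v^2\bar\omega(v)}{2c}=\int_0^v\theta'(s)\{\mu(\kappa s)-\mu(s)\}\,ds.\tag{3.1}$$
The function $\psi$ is nonnegative and increases as $v$ moves away from $0$. Put
$$\bar I(u)=\sum_i\bar\omega(x_i^\top u)x_ix_i^\top,\qquad\Psi(u)=\sum_i\psi(x_i^\top u).$$
The *averaged IM (AIM) prior* is
$$\pi_{AIM}(u)\propto|I(\kappa u)+\lambda I_p|^{1/2}\exp\Big\{-\frac m{2c}u^\top(\bar I(u)+\lambda I_p)u\Big\}.\tag{3.2}$$
It coincides with (2.1) in the Gaussian linear model.

**Theorem 2.** *Suppose that $\lambda>0$ or $X$ has rank $p$, and that for some $\tau\ge0$,*
$$\int\omega(\kappa v)^{1/2}e^{\tau|v|-\psi(v)}\,dv<\infty.\tag{3.3}$$

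*(a) The prior (3.2) is proper. If $\tau>0$, its moment generating function exists near zero.*

*(b) If $\lambda=0$, then $U_m\to\rho\beta$ for every $\beta$.*

*(c) The bias bound holds with $C=1$ for every $\beta$. For $\lambda>0$ this includes all designs with $p>n$.*

Condition (3.3) holds with $\tau=0$ for every binary link, because $\int\omega^{1/2}=\pi$. It holds with some $\tau>0$ for the logit and probit links and for the Poisson and gamma models with log link. The constant in (c) cannot be lowered when $p>n$, since $U_m\to0$ if $X\beta=0$.

For a canonical link and $\lambda=0$, the posterior has an exact description. Here $\psi(v)=\rho b(\kappa v)-b(v)+(1-\rho)b(0)$, so
$$\ell_y(u)-\ell_y(0)-\Psi(u)=\rho\{\ell_y(\kappa u)-\ell_y(0)\}.\tag{3.4}$$
Thus, at every sample size, $U_m$ is $\rho$ times a draw from the density proportional to $L(\gamma)^\rho|I(\gamma)|^{1/2}$, where $L$ is the likelihood.

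In this case $(1+c)m\Psi(u)$ is the Rényi divergence of order $\kappa$ of the model at $u$ from the model at $0$. Multiplying a Jeffreys factor by an exponentiated divergence is an idea of Rodríguez (1991), extended to a family of divergences by Snoussi and Mohammad-Djafari (2003). The identity (3.4) comes from tying the order of the divergence to its weight.

### 3.2 Uniqueness

A *rule* assigns a proper prior $\pi_{X,m}$ to each design of full column rank and each $m$. No density or functional form is assumed. Properties (i)–(iii) now read as follows.

(i) For nonsingular $M$, $\pi_{XM,m}$ is the image of $\pi_{X,m}$ under $u\mapsto M^{-1}u$.

(ii) For a block diagonal design, $\pi_{X_1\oplus X_2,m}=\pi_{X_1,m}\otimes\pi_{X_2,m}$.

(iii) For some $C<\infty$, (2.3) holds for all $X$ and $\beta$.

Under (3.3), the AIM prior with $\lambda=0$ is such a rule. Let $B(u,\epsilon)$ denote the ball with center $u$ and radius $\epsilon$.

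**Theorem 3.** *Let a rule satisfy (i)–(iii). There is a bounded sequence $\rho_m$, with $\liminf\rho_m\ge0$, such that $U_m-\rho_m\beta\to0$ for all $X$ and $\beta$. If $\rho_m\to\rho>0$ along a subsequence, then along it, for all $X$ and $u$,*
$$\lim_{\epsilon\downarrow0}\limsup_m\left|\frac1m\log\frac{\pi_{X,m}(B(u,\epsilon))}{\pi_{X,m}(B(0,\epsilon))}+\Psi(u)\right|=0,\tag{3.5}$$
*where $\Psi$ is defined by the integral in (3.1) with $\kappa=1/\rho$.*

The cases $\rho=0$, $\rho=1$ and $\rho>1$ correspond in the limit to ignoring the data, not shrinking, and inflating. In the remaining case, the rule agrees to exponential order with the AIM prior for $c=\rho/(1-\rho)$. Linear shrinkage is a conclusion of the theorem: only a bound on the bias is assumed.

**Corollary 3.1.** *In a non-Gaussian GLM with canonical link, and for fixed $g>0$, property (iii) fails for the normal prior $N(0,g\{mI(0)\}^{-1})$. It also fails for the conjugate prior proportional to $\exp\{(m/g)\ell_{\mu(0)\mathbf 1}(u)\}$.*

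### 3.3 Ridge shrinkage when $p>n$

Theorem 2(c) extends the bias bound to the ridge case. The linear formula (2.2) itself cannot in general be extended, even by a prior tailored to the design. Let $\tilde\eta_\pi(y)$ be the posterior mean of $Xu$ under a proper prior $\pi$. For a canonical link it exists whenever $y\in\mu(\mathbb R)^n$, an event whose probability tends to one.

**Theorem 4.** *Consider a non-Gaussian GLM with canonical link, any design $X$, and any $p\times p$ matrix $A$.*

*(a) If some nonzero $x_i$ is not an eigenvector of $A^\top$, there are a finite set $\Gamma\subset\mathbb R^p$ and $\delta>0$ such that*
$$\lim_{m\to\infty}\ \inf_\pi\ \max_{\beta\in\Gamma}P_\beta\big(\|\tilde\eta_\pi(y)-XA\beta\|>\delta\big)=1,$$
*where the infimum is over all proper priors.*

*(b) If $A^\top x_i=\rho_ix_i$ with $0<\rho_i<1$ for every $i$, there are proper priors $\pi_m$ with $\tilde\eta_{\pi_m}(y)\to XA\beta$ for every $\beta$.*

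**Corollary 4.1.** *In the setting of Theorem 4, let $\lambda>0$ and $\operatorname{rank}X=n\le p$. Some sequence of proper priors gives $\tilde\eta_{\pi_m}(y)\to XA_\lambda\beta$ for all $\beta$ if and only if the rows of $X$ are mutually orthogonal.*

## 4 Bayes Factors

Gupta and Ibrahim suggest using their priors for variable selection, and identify the approximation of marginal likelihoods as an obstacle. In this section $\lambda=0$.

### 4.1 A closed form under the AIM prior

The next result needs no replication, so we take $m=1$.

**Theorem 5.** *Consider logistic or Poisson log-linear regression with $p$ and $K$ fixed, $\|x_i\|\le K$ and $X^\top X\succeq(n/K)I_p$. Let $n\to\infty$ with $1\le c=o(n/\log n)$. Uniformly over data whose maximum likelihood estimate exists and satisfies $\|\hat\beta\|\le K$, the AIM prior gives*
$$E(u\mid y)=\frac c{1+c}\,\hat\beta+O(n^{-2})$$
*and, with $\Lambda=2\log\{L(\hat\beta)/L(0)\}$,*
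$$\int\frac{L(u)}{L(0)}\,\pi_{AIM}(u)\,du=(1+c)^{-p/2}\exp\Big\{\frac c{1+c}\,\frac\Lambda2\Big\}\{1+o(1)\}.\tag{4.1}$$

For two nested models, the ratio of the expressions (4.1) is the test-based Bayes factor of Johnson (2008) and Held et al. (2015), with $g=c$. Here it arises from proper priors that do not depend on the responses, and its relative error vanishes even when $\Lambda$ is of order $n$.

### 4.2 A lower bound for the IM prior

In Example 1, let $BF_m$ be the Bayes factor of the quadratic model against the linear model, with the same $c=c_m\in[1,m]$ in both. Put
$$\sigma^2=\frac{e^2}4+e+\frac14,\qquad c_m^*=\Big(\frac m{2\sigma^2\log m}\Big)^{1/2}.$$
Let the true vector be $(-1,\,1,\,\xi\sigma\sqrt{(\log m)/m})^\top$, so that the linear model is correct when $\xi=0$.

**Theorem 6.** *(a) Use IM priors and let $\xi=0$. If $\limsup c_m/c_m^*<1$, then $BF_m\to\infty$. If $\liminf c_m/c_m^*>1$, then $BF_m\to0$.*

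*(b) Use IM priors, with any sequence $c_m\in[1,m]$ for which $BF_m=O_P(1)$ at $\xi=0$. Then $BF_m\to0$ for every $\xi\in(0,2^{-1/2})$.*

*(c) Use AIM priors with $c_m\to\infty$ and $\log c_m=o(\log m)$. Then $BF_m\to0$ for $\xi=0$, and $BF_m\to\infty$ for every $\xi\ne0$.*

Thus every tuning of the IM prior in this range either favors a spurious term along a subsequence or misses an effect whose Wald statistic diverges. The AIM prior does neither.

## 5 Discussion

For binomial and Poisson regression, the Gaussian bias bound is lost under the IM and IMR priors and recovered by averaging the information matrix. Without a ridge, (i)–(iii) leave no other choice of exponent for a given shrinkage factor in $(0,1)$. With a ridge, the bound survives but the linear formula generally does not.

All limits here keep $p$ fixed, and $p>n$ refers to the number of design points before replication. We have not treated growing dimension or unknown dispersion. Property (ii) also excludes mixtures over a common $c$, which Theorem 3 does not classify.

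## Appendix

We use two classical theorems (see Lukacs (1970)). Marcinkiewicz's theorem states that if a characteristic function is the exponential of a polynomial, the degree is at most two. Cramér's theorem states that if a sum of independent variables is normal, so is each summand.

Let
$$d(\eta,v)=\int_\eta^v\theta'(s)\{\mu(s)-\mu(\eta)\}\,ds\ge0 .$$
With probability tending to one, $\eta_i=\mu^{-1}(y_i)$ is defined for all $i$. Then $\eta\to X\beta$, and $-\ell_y(u)$ equals $\sum_id(\eta_i,x_i^\top u)$ up to a term free of $u$.

**Lemma A.** *Let the prior be proportional to $he^{-mR}$, with $h>0$ and $R\ge0$ continuous. Put $F_\eta(u)=\sum_id(\eta_i,x_i^\top u)+R(u)$. Suppose that*
$$\liminf_{\eta\to X\beta}\inf_DF_\eta>\inf_{\mathbb R^p}F_{X\beta},$$
*and that $k\ge0$ satisfies $\int_Dkhe^{-R}<\infty$. Then the posterior integral of $k$ over $D$ tends to zero.*

*Proof.* There are numbers $a_1<a_2$ and a ball $B$ such that, for $\eta$ near $X\beta$, $F_\eta\le a_1$ on $B$ and $F_\eta\ge a_2$ on $D$. Since $F_\eta\ge R$, the posterior integral is at most
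$$\frac{e^{-(m-1)a_2}\int_Dkhe^{-R}}{e^{-ma_1}\int_Bh}\to0.\qquad\square$$

### A.1 Proof of Theorem 1

Put $w(v)=v^2\omega(v)/2$ and $f_\eta(v)=d(\eta,v)+w(v)/c$. Then
$$f_\eta'(v)=\theta'(v)\{G(v)-\mu(\eta)\},\qquad G=\mu+\frac{w'}{c\theta'},$$
with $G(0)=\mu(0)$ and $G'(0)=\kappa\mu'(0)>0$. Choose $r>0$ with $G'>0$ on $[-r,r]$.

For $|\eta|<r\le|v|$ we have $f_\eta(v)\ge\min\{d(\eta,r),d(\eta,-r)\}$. This stays bounded away from zero as $\eta\to0$, whereas $f_\eta(0)\to0$. Hence, for small $\eta$, $f_\eta$ has the unique global minimizer $t(\eta)=G^{-1}(\mu(\eta))$. It satisfies $t(0)=0$ and $t'(0)=\rho$.

If $t$ is affine near zero, then $G(v)=\mu(\kappa v)$ near zero. By analyticity,
$$w'(v)=c\,\theta'(v)\{\mu(\kappa v)-\mu(v)\}\qquad(v\in\mathbb R).\tag{A.1}$$
Write $\mu(v)=\sum_k\mu_kv^k$ near zero. For $k\ge1$, the coefficient of $v^k$ in $c\{\mu(\kappa v)-\mu(v)\}$ is $\mu_k(1+\kappa+\dots+\kappa^{k-1})$. We now rule out (A.1).

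- *General link.* If (A.1) holds for two values of $c$, comparing coefficients gives $\mu_k=0$ for $k\ge2$. Then (A.1) reads $w'=v\omega$, so $\omega$ is constant. Both $\mu$ and $\theta$ are affine, and the model is Gaussian linear.
- *Canonical link.* Here $w'=v\mu'+v^2\mu''/2$, so (A.1) gives $\mu_kk(k+1)/2=\mu_k(1+\dots+\kappa^{k-1})$. Thus $\mu_k=0$ for large $k$, and $b$ is a polynomial. By Marcinkiewicz's theorem the family is Gaussian.
- *Binomial or Poisson response.* By (A.1), $w'<0$ on $(-\infty,0)$. So $w(v)\ge w(-1)>0$ for $v\le-1$, and $\int_{-\infty}^{-1}\omega^{1/2}=\infty$. But $\omega^{1/2}=\mu'/V(\mu)^{1/2}$, where $V$ is the variance function, and $V^{-1/2}$ is integrable at zero. This is a contradiction.

In all cases covered by the theorem, there are therefore small $a$ and $\Delta>0$ with
$$q=\tfrac12\{t(a-\Delta)+t(a+\Delta)\}-t(a)\ne0.$$
Take rows $s(1,z,\epsilon z^2)$ for $z=-1,0,1$, and let $\beta=v_0/s$, where $v_0=(a,\Delta,0)^\top$. In the coordinates $v=su$,
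$$F_{X\beta}=\sum_zf_{a+\Delta z}(v_1+v_2z+\epsilon v_3z^2)+\frac{\lambda\|v\|^2}{2cs^2}.$$
The sum over $z$ has a unique minimizer $v^*$, and $v_3^*=q/\epsilon$.

Choose $\epsilon>0$ so that $|q|/\epsilon>C\|v_0\|$. Then $v^*$ lies outside the compact set $D=\{v:\|v-v_0\|\le C\|v_0\|\}$, so the minimum of the sum over $D$ exceeds its value at $v^*$. For large $s$, the same holds after the ridge term is added. The set $D$ corresponds to the event in the theorem, and Lemma A with $k=1$ completes the proof. $\square$

*Example 1.* Here $G(v)=e^v\{1+(v+v^2/2)/c\}$, and
$$G'(v)=e^v\{1-1/c+(v+2)^2/(2c)\}.\tag{A.2}$$
For $c\ge1$, $G$ increases strictly from $0$ to $\infty$, so $f_\eta$ decreases up to $t(\eta)=G^{-1}(e^\eta)$ and then increases. The prior is proper by (A.3) and (A.6) below. Lemma A gives $x_i^\top U_m\to t(x_i^\top\beta)$.

Now $t(-2)=-2$ and $t(0)=0$, while $t(-1)>-1$ because $G(-1)<e^{-1}$. Hence $U_m\to(t(-1),\,1,\,-1-t(-1))^\top$. For $c=1$, $t(-1)\approx-0.517$.

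### A.2 Proof of Theorem 2

(a) As in Ibrahim and Laud (1991), we use the Cauchy–Binet formula. For a matrix $\tilde X$ with rows $\tilde x_i^\top$ and weights $\alpha_i\ge0$, it gives
$$\Big|\sum_i\alpha_i\tilde x_i\tilde x_i^\top\Big|^{1/2}\le\sum_{|S|=p}|\det\tilde X_S|\prod_{i\in S}\alpha_i^{1/2}.\tag{A.3}$$
Apply this to the rows of $X$, with weights $\omega(\kappa x_i^\top u)$. If $\lambda>0$, include also the rows of $I_p$, with weights $\lambda$.

In each nonzero term, discard the nonnegative penalties of the rows outside $S$ and substitute $v=\tilde X_Su$. The integral factors into Gaussian integrals and integrals bounded by (3.3). Since $\|u\|$ is at most a constant times $\sum_i|v_i|$, the same bound handles the moment generating function.

(b) The derivative of $d(\eta_i,v)+\psi(v)$ is $\theta'(v)\{\mu(\kappa v)-\mu(\eta_i)\}$. So this function decreases strictly up to $\rho\eta_i$ and then increases strictly. At $\eta=X\beta$, the vector $u=\rho\beta$ minimizes all $n$ terms at once.

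If $\|u-\rho\beta\|\ge\epsilon$, full rank gives $|x_i^\top(u-\rho\beta)|\ge\epsilon'$ for some $i$, with $\epsilon'>0$ independent of $u$. That term then exceeds its minimum by a fixed amount, uniformly for $\eta$ near $X\beta$. Lemma A applies.

(c) By (b) we may take $\lambda>0$. Then $F_\eta(u)\ge\lambda\|u\|^2/(2c)$, and $F_\eta\to F_{X\beta}$ locally uniformly. By Lemma A, the posterior concentrates near the set of minimizers of $F_{X\beta}$. Each minimizer $u$ satisfies
$$\sum_ix_i\,\theta'(x_i^\top u)\{\mu(\kappa x_i^\top u)-\mu(x_i^\top\beta)\}+\frac\lambda cu=0 .$$
Take the inner product with $\kappa u-\beta$. Every term of the sum becomes nonnegative because $\mu$ is increasing, so $\kappa\|u\|^2\le u^\top\beta$. Therefore
$$\|u-\beta\|^2\le\|\beta\|^2-(2\kappa-1)\|u\|^2\le\|\beta\|^2.\qquad\square$$

### A.3 Proofs of Theorem 3 and Corollary 3.1

*Step 1: the posterior approaches the line through $\beta$.* Let $a$ be a unit vector orthogonal to $\beta$, and put $M=I_p+saa^\top$ with $s>0$. The pairs $(XM^{-1},\beta)$ and $(X,\beta)$ generate the same data. By (i), $MU_m$ is a posterior draw for the first pair.

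Since $\|MU_m-\beta\|\ge(1+s)|a^\top U_m|$, property (iii) gives
$$P_\beta\Big(|a^\top U_m|>\frac{C\|\beta\|+1}{1+s}\Big)\to0 .$$
As $s$ is arbitrary, $a^\top U_m\to0$.

*Step 2: a common deterministic factor.* Let $V_m$ be a posterior draw for the $1\times1$ design $(1)$ with true coefficient $1$. By (ii), a draw for the design $(1)\oplus X$ with true vector $(1,\beta)$ is $(V_m,U_m)$, with independent components. The vectors $(-\beta_j,e_j)$ are orthogonal to $(1,\beta)$, so Step 1 gives $U_m-V_m\beta\to0$.

In particular, $V_m-V_m'\to0$ for an independent copy $V_m'$. Let $\rho_m$ be a median of $V_m$. Then
$$P(|V_m-\rho_m|>\epsilon)\le2P(|V_m-V_m'|>\epsilon)\to0.$$
Hence $U_m-\rho_m\beta\to0$, and $\rho_m$ is bounded by (iii).

*Step 3: recovery of the prior.* Pass to a subsequence with $\rho_m\to\rho$. Fix $\epsilon\in(0,1)$, and write
$$\ell^\beta=\ell_{\mu(X\beta)},\qquad Q_m(\beta)=m^{-1}\log\pi_{X,m}(B(\rho\beta,\epsilon)).$$
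For large $m$, there is a data vector within $\epsilon$ of $\mu(X\beta)$ whose posterior gives $B(\rho\beta,\epsilon)$ mass at least $1/2$. So $Q_m(\beta)$ is finite, and any other ball has at most twice that posterior mass. Bounding the likelihood on the two balls gives, for any $\beta^*$,
$$Q_m(\beta^*)-Q_m(\beta)\le\ell^\beta(\rho\beta)-\ell^\beta(\rho\beta^*)+K_1\epsilon+m^{-1}\log2.\tag{A.4}$$
The constant $K_1$ is uniform for $\beta,\beta^*$ in a bounded set.

Add (A.4) to its version with $\beta$ and $\beta^*$ exchanged, taking $X=(1)$, $\beta=0$ and $\beta^*=1$. In the limit, $\{\mu(1)-\mu(0)\}\{\theta(\rho)-\theta(0)\}\ge0$, so $\rho\ge0$.

Now let $\rho>0$ and put $u_j=ju/N$. Summing (A.4) along $\kappa u_0,\dots,\kappa u_N$, in both directions, places $Q_m(0)-Q_m(\kappa u)$ between
$$\sum_{j=0}^{N-1}\{\ell^{\kappa u_j}(u_{j+1})-\ell^{\kappa u_j}(u_j)\}\quad\text{and}\quad\sum_{j=0}^{N-1}\{\ell^{\kappa u_{j+1}}(u_{j+1})-\ell^{\kappa u_{j+1}}(u_j)\},$$
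up to an error $N(K_1\epsilon+m^{-1}\log2)$. With $v_i=x_i^\top u$, both sums converge as $N\to\infty$ to
$$\sum_i\int_0^1v_i\,\theta'(sv_i)\{\mu(\kappa sv_i)-\mu(sv_i)\}\,ds=\Psi(u).$$
Letting $m\to\infty$, then $\epsilon\to0$, then $N\to\infty$ proves (3.5). $\square$

*Corollary 3.1.* Both rules satisfy (i) and (ii). For the design $(1)$ with true value $\eta$, Lemma A shows that $U_m$ converges to the solution $t$ of $\mu(t)+\chi(t)=\mu(\eta)$. Here $\chi(t)=\mu'(0)t/g$ for the normal prior and $\chi(t)=\{\mu(t)-\mu(0)\}/g$ for the conjugate prior.

Under (iii), Theorem 3 makes $t$ proportional to $\eta$. Differentiating at zero identifies the factor, and gives $\mu(\kappa v)-\mu(v)=\chi(v)$ with $\kappa=1+1/g$. Comparing coefficients yields $\mu_k=0$ for $k\ge2$ in both cases, so the family is Gaussian. $\square$

### A.4 Proofs of Theorem 4 and Corollary 4.1

(a) On the open box $\mathcal Y=\mu(\mathbb R)^n$, the function $y\mapsto m^{-1}\log\int e^{m\ell_y}d\pi$ is finite and convex, with gradient $\tilde\eta_\pi$. Such gradients are cyclically monotone (Rockafellar (1966)). Explicitly, summing the tangent inequalities around a cycle $y^0,\dots,y^N=y^0$ gives
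$$\sum_{j=0}^{N-1}\tilde\eta_\pi(y^j)^\top(y^{j+1}-y^j)\le0.\tag{A.5}$$

Suppose that some cycle $\beta^0,\dots,\beta^N=\beta^0$ satisfies
$$\sum_{j=0}^{N-1}(XA\beta^j)^\top\{\mu(X\beta^{j+1})-\mu(X\beta^j)\}>0.$$
Choose $\delta>0$ so that this sum stays positive when each $XA\beta^j$ and each $\mu(X\beta^j)$ is moved by at most $\delta$, and so that the balls $B(\mu(X\beta^j),\delta)$ lie in $\mathcal Y$. By (A.5), for every $\pi$ and $m$ there is a $j$ such that $\|\tilde\eta_\pi(y)-XA\beta^j\|>\delta$ throughout the $j$th ball. Each ball has probability tending to one under its own $\beta^j$. This proves (a) with $\Gamma=\{\beta^j\}$.

It remains to show that such a cycle exists. Suppose not. Then $\oint(XA\beta)^\top d\mu(X\beta)\le0$ on every closed piecewise smooth curve, and reversing the curve gives equality. Integration by parts shows that $A^\top X^\top\mu(X\beta)$ is a gradient field. Its Jacobian $A^\top I(\beta)$ is therefore symmetric for all $\beta$.

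Group the nonzero rows into classes $x_i=a_i\nu_k$, with $\nu_1,\dots,\nu_J$ pairwise nonproportional. Symmetry says that
$$\sum_{k=1}^J\varphi_k(\nu_k^\top\beta)N_k=0,$$
where
$$\varphi_k(s)=\sum_{i\in\text{class }k}a_i^2b''(a_is),\qquad N_k=A^\top\nu_k\nu_k^\top-\nu_k\nu_k^\top A .$$
We isolate one term, as in the proof of the Darmois–Skitovich theorem. For each $j\ne k$, differentiate in a direction orthogonal to $\nu_j$ but not to $\nu_k$. This leaves $\varphi_k^{(J-1)}N_k=0$.

If $N_k\ne0$, then $\varphi_k$ is a polynomial. It is the second derivative of the cumulant function of $\sum_{i\in\text{class }k}a_iY_i$, where the $Y_i$ are independent responses at $\theta=0$. The theorems of Marcinkiewicz and Cramér would then make the family Gaussian. So every $N_k=0$, and $N_k\nu_k=0$ shows that $\nu_k$ is an eigenvector of $A^\top$. This contradicts the hypothesis.

(b) Take $\pi_m(u)\propto\exp\{-\|u\|^2/2-m\sum_i\psi_i(x_i^\top u)\}$, where $\psi_i$ is (3.1) with $\kappa=1/\rho_i$. As in A.2(b), the $i$th term of $F_{X\beta}$ is minimized at $x_i^\top u=\rho_ix_i^\top\beta$, and $u=A\beta$ achieves this for all $i$. Apply Lemma A with $k(u)=\|X(u-A\beta)\|$ and $D=\{k\ge\epsilon\}$. $\square$

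*Corollary 4.1.* The matrix $A_\lambda$ is a strictly increasing function of $X^\top X$. The two matrices thus have the same eigenvectors, and the eigenvalues of $A_\lambda$ on the row space of $X$ lie in $(0,1)$. For linearly independent rows, $X^\top Xx_i=\sum_j(x_j^\top x_i)x_j$ is proportional to $x_i$ exactly when $x_j^\top x_i=0$ for all $j\ne i$. Now apply Theorem 4. $\square$

### A.5 Proof of Theorem 5

By (3.4) and the substitution $\gamma=\kappa u$, the left side of (4.1) is $\mathcal N/\mathcal Z$, where
$$\mathcal N=\int|I(\gamma)|^{1/2}e^{\rho\{\ell_y(\gamma)-\ell_y(0)\}}d\gamma,\qquad\mathcal Z=\int|I(\gamma)|^{1/2}e^{-\Psi(\rho\gamma)}d\gamma.$$
In both models $|(\log\omega)'|\le1$, and $\bar\omega(\rho v)$ is an average of $\omega$ between $0$ and $v$. Hence $I(\gamma)$ and $\bar I(\rho\gamma)$ both lie between $e^{-K\|\gamma\|}I(0)$ and $e^{K\|\gamma\|}I(0)$. Each derivative of $I(\gamma)/n$ is uniformly bounded on bounded sets, and $\rho\ge1/2$. Below, $\delta>0$ depends only on $p$ and $K$.

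*Numerator and posterior mean.* With $r=\|\gamma-\hat\beta\|$, concavity gives $\ell_y(\hat\beta)-\ell_y(\gamma)\ge\delta n\min(r^2,r)$. The determinant grows at most exponentially in $r$. So the region $r>n^{-1/2}\log n$ makes a relative contribution to the integral and its first moment that is smaller than any power of $1/n$.

On the remaining region, put $N=\rho n$ and $\gamma=\hat\beta+v/\sqrt N$. Let $H=I(\hat\beta)/n$, with inverse $(H^{jk})$, and let $T_{jkl}$ be the third derivatives of $-\ell_y/n$ at $\hat\beta$. Summing over repeated indices, the integrand equals $|I(\hat\beta)|^{1/2}e^{\rho\Lambda/2}e^{-v^\top Hv/2}$ times
$$1+N^{-1/2}\Big(\tfrac12T_{jkl}H^{jk}v_l-\tfrac16T_{jkl}v_jv_kv_l\Big)+N^{-1}P(v)+O\big(N^{-3/2}(1+\|v\|^9)\big),$$
where $P$ is an even polynomial with bounded coefficients. Integration gives
$$\mathcal N=(2\pi/\rho)^{p/2}e^{\rho\Lambda/2}\{1+O(n^{-1})\}.$$

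In the first moment of $v_a$, the even terms contribute zero. The two terms of order $N^{-1/2}$ contribute $\pm\tfrac12T_{jkl}H^{jk}H^{la}$ and cancel. This cancellation is the moment matching property of Jeffreys' prior in canonical coordinates (Ghosh and Liu (2011)). Thus $E(v\mid y)=O(n^{-3/2})$, and $E(u\mid y)=\rho\hat\beta+O(n^{-2})$.

*Denominator.* We have $\Psi(\rho\gamma)=\rho^2\gamma^\top\bar I(\rho\gamma)\gamma/(2c)$. Since $n/c\to\infty$, the bounds on $I$ and $\bar I$ show that the unit ball contributes $(2\pi c/\rho^2)^{p/2}\{1+o(1)\}$.

Outside the unit ball, $\Psi(\rho\gamma)\ge\delta n/c$, because $\Psi$ increases along rays. By (A.3), this region contributes at most
$$e^{-\delta n/(2c)}\binom np\mathcal J^p,\qquad\mathcal J=\int\omega(v)^{1/2}e^{-\psi(\rho v)/2}\,dv.$$
In the logistic model $\mathcal J\le\pi$. In the Poisson model, for $v\ge2$,
$$\psi(\rho v)=\sum_{k\ge2}(\rho-\rho^k)\frac{v^k}{k!}\ge\rho(1-\rho)(e^v-1-v)\ge\frac{e^v}{8c},$$
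so $\mathcal J\le2e+4\sqrt{\pi c}$. Since $c=o(n/\log n)$, the outer contribution is $o(c^{p/2})$. Therefore $\mathcal N/\mathcal Z\sim(\rho/c)^{p/2}e^{\rho\Lambda/2}$, which is (4.1). $\square$

### A.6 Proof of Theorem 6

Index the two models by their dimensions $j=2,3$, and identify the smaller with $\{u_3=0\}$. Let $I^{(j)}$ be their information matrices, and put $W(u)=\sum_iw(x_i^\top u)$. Under IM priors, $BF_m=(\mathcal N_3/\mathcal Z_3)/(\mathcal N_2/\mathcal Z_2)$, where
$$\mathcal N_j=\int|mI^{(j)}|^{1/2}e^{m(\ell_y-W/c)},\qquad\mathcal Z_j=\int|mI^{(j)}|^{1/2}e^{-mW/c}.$$
For every $s>0$, splitting the integral at $|v|=1$ gives
$$\int(se^v)^{1/2}\exp(-se^vv^2/2)\,dv\le(1+e)\sqrt{2\pi}.\tag{A.6}$$
With $s=m/c$ and (A.3), this shows $\mathcal Z_j=O(c^{j/2})$. Integration over the ball of radius $\sqrt{c/m}$ gives a matching lower bound. Hence
$$\log BF_m=\log(\mathcal N_3/\mathcal N_2)-\tfrac12\log c+O(1).$$
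It suffices to argue along subsequences on which $c_m$ converges in $[1,\infty]$.

*Bounded $c_m$.* Let $c_m\to c<\infty$ and $\xi=0$. For $y$ near its mean, $\ell_y$ decreases at least linearly at infinity, while the determinants grow at most exponentially. So $m^{-1}\log\mathcal N_j$ converges to the maximum of $\ell_{\mu(X\beta)}-W/c$ over model $j$. By Example 1, the unique global maximizer has $u_3\ne0$. Therefore $BF_m\to\infty$.

*Diverging $c_m$.* By (A.2), for $c\ge2$ the function $\ell_y-W/c$ is concave, and its Hessian is uniformly bounded and uniformly negative definite on bounded sets. Its maximizers over both models tend to $\beta^0=(-1,1,0)^\top$. The tail bound used in A.5 then gives
$$\log\mathcal N_j=m\max_{\text{model }j}(\ell_y-W/c)+O_P(1).$$
The Hessian near the maximizers tends to $-I(\beta^0)$, and $\{I(\beta^0)^{-1}\}_{33}=\sigma^2$. If $\tilde u$ is the unrestricted maximizer, it follows that
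$$2\log BF_m=\{1+o_P(1)\}\,m\tilde u_3^2/\sigma^2-\log c_m+O_P(1).\tag{A.7}$$

The equations for $\tilde u$ are $G(x_i^\top\tilde u)=y_i$. With $\eta^0=(-2,-1,0)$, they give
$$x_i^\top\tilde u=\log y_i-c_m^{-1}\{\eta_i^0+(\eta_i^0)^2/2+o_P(1)\}.$$
Taking half the second difference,
$$\tilde u_3=\xi\sigma\sqrt{(\log m)/m}-\frac{1+o_P(1)}{2c_m}+O_P(m^{-1/2}).$$

Put $a_m=2^{-1/2}c_m^*/c_m$, and pass to a further subsequence with $a_m\to a\in[0,\infty]$. Then (A.7) gives three cases.

- If $a=\infty$, then $BF_m\to\infty$.
- If $0<a<\infty$, then $2\log BF_m/\log m\to(\xi-a)^2-\tfrac12$.
- If $a=0$, then $2\log BF_m/\log m\le\xi^2-\tfrac12+o_P(1)$.

Taking $\xi=0$ proves (a).

Under the hypothesis of (b), the same cases and the case of bounded $c_m$ force $\limsup a_m\le2^{-1/2}$. For $a\in[0,2^{-1/2}]$ and $\xi\in(0,2^{-1/2})$, we have $(\xi-a)^2<1/2$. This proves (b).

For (c), apply Theorem 5 to both models, listing the $3m$ observations as separate rows. This gives
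$$2\log BF_m=\rho\Lambda_{32}-\log(1+c_m)+o_P(1),$$
where $\Lambda_{32}$ is the likelihood ratio statistic for the quadratic term. The quadratic expansion above, without the penalty, shows that $\Lambda_{32}=O_P(1)$ when $\xi=0$, and that $\Lambda_{32}=\{\xi^2+o_P(1)\}\log m$ otherwise. $\square$

## References

Chen M-H, Ibrahim JG. Conjugate priors for generalized linear models. Statistica Sinica 2003;13:461–476.

Copas JB. Regression, prediction and shrinkage. J. Roy. Statist. Soc. B 1983;45:311–354.

Diaconis P, Ylvisaker D. Conjugate priors for exponential families. Ann. Statist. 1979;7:269–281.

Ghosh M, Liu R. Moment matching priors. Sankhyā A 2011;73:185–201.

Gupta M, Ibrahim JG. An information matrix prior for Bayesian analysis in generalized linear models with high dimensional data. Statistica Sinica 2009;19:1641–1663.

Held L, Sabanés Bové D, Gravestock I. Approximate Bayesian model selection with the deviance statistic. Statist. Sci. 2015;30:242–257.

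Ibrahim JG, Laud PW. On Bayesian analysis of generalized linear models using Jeffreys' prior. J. Amer. Statist. Assoc. 1991;86:981–986.

Johnson VE. Properties of Bayes factors based on test statistics. Scand. J. Statist. 2008;35:354–368.

Li Y, Clyde MA. Mixtures of g-priors in generalized linear models. J. Amer. Statist. Assoc. 2018;113:1828–1845.

Lukacs E. Characteristic Functions. 2nd ed. London: Griffin; 1970.

Rockafellar RT. Characterization of the subdifferentials of convex functions. Pacific J. Math. 1966;17:497–510.

Rodríguez CC. Entropic priors. Technical report, State University of New York at Albany; 1991.

Sabanés Bové D, Held L. Hyper-g priors for generalized linear models. Bayesian Analysis 2011;6:387–410.

Snoussi H, Mohammad-Djafari A. Information geometry and prior selection. In: Bayesian Inference and Maximum Entropy Methods in Science and Engineering. AIP Conference Proceedings; 2003.

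Wang X, George EI. Adaptive Bayesian criteria in variable selection for generalized linear models. Statistica Sinica 2007;17:667–690.

Zellner A. On assessing prior distributions and Bayesian regression analysis with g-prior distributions. In: Goel PK, Zellner A, editors. Bayesian Inference and Decision Techniques. Amsterdam: North-Holland; 1986. p. 233–243.
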